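# BELLMAN-QUOTIENT GUARANTEES FROM ONE DIAMETER BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The coverage-calibrated Bellman quotient (CBQ) learner merges states whose estimated rewards and transitions agree within count-based radii. Its main theorem (Anonymous, 2027, Theorem 16) has seven clauses covering value error, regret, cue retention, exact recovery, and lower bounds. The original proof passes through 47 auxiliary statements. We prove all seven clauses from five short lemmas, using nothing beyond elementary probability and calculus. The upper guarantees rest on one fact: the true and empirical rows of a learned block form a set of small diameter. A single chain of inequalities then bounds the value error and the true-rollout regret together, and improves the regret from $2\sum_{s\ge t}\mathfrak B_s$ to $2\mathfrak B_t$. Both lower bounds follow from one hard pair and $\log y\le y-1$. No assumption is added and no constant is worsened.

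## 1 INTRODUCTION

Suppose a learner files a green light and a red light under the same latent code. If it merges only states that pass a statistical test, the estimated consequences of the two lights must have been close. If the estimates are accurate, the true consequences are close as well. Lights that call for clearly different actions therefore stay apart once both have been seen often enough.

Anonymous (2027), henceforth *the source paper*, turns this reasoning into a finite-sample theorem. Its proof has thirteen steps. Three separate recursions lead to the regret bound, two exponential-moment calculations lead to the confidence event, and two experiments lead to the lower bounds. This note asks: *how much of that machinery does the theorem need?* One of each is enough.

**Contributions.**

1. **One induction for values and regret.** We trap the learned policy's true return and the optimal value in the same interval around the learned value. This removes the rollout identification and the performance-difference argument, and gives a smaller regret bound (Lemma 5).
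2. **One tail bound.** Reward errors, transition errors, and count shortfalls are all lower deviations of a mean in $[0,1]$. One calculation handles them with the required constants (Lemma 3).
3. **One hard pair, without Pinsker's inequality.** The two obstructions concern two events in one experiment. The inequality that bounds its divergence also bounds its testing error (Lemma 7).

## 2 Related Work

**The original proof.** The source paper's proof is the only one we know of; Table 1 compares it with ours. The learner, the theorem, and the hard instances are due to that paper, as is conditioning on the episodes that visit a row. Our diameter bound combines the triangle inequalities of its Lemma 34 and Proposition 35, and our recovery argument is a condensed form of its own. In those two places the saving comes from notation. In the three places listed above, arguments are removed.

Table 1: **What each proof uses.** Numbers refer to statements in the source paper.

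| Task | Source paper | This note |
|---|---|---|
| Confidence event | Two exponential-moment calculations (23–29) | One lower-tail bound |
| Value and regret | Representative bounds, error recursion, rollout identification, performance difference (33–38, 40–42) | Diameter bound, one induction |
| Recovery | Quotient structure, relabeling maps, block counting (30–32, 46–51) | Same idea, without labels |
| Lower bounds | Two pairs, overlap bound, data processing, Pinsker (52–58) | One pair, $\log y\le y-1$ |
| Other clauses | 18–22, 39, 43–45, 59–64 | Direct checks |

**Abstraction and approximate planning.** The quotient is the bisimulation of Givan et al. (2003), and distances that add a reward term to a transition term appear in Ferns et al. (2004). Ortner (2013) aggregates states using confidence intervals. That planning in an approximate model loses at most twice the accumulated model error is well known. It follows from two applications of the simulation lemma (Kearns & Singh, 2002; Lobel & Parr, 2024), and Subramanian et al. (2022) prove a version for compressed histories. Lemma 5 is this principle arranged as one induction.

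**Concentration and testing.** Our tail bound is classical (Hoeffding, 1963), and its proof is the standard tilted-variance argument (Boucheron et al., 2013). Controlling total variation through subsets follows Weissman et al. (2003). The lower bounds use Le Cam's two-point method (Tsybakov, 2009). Our testing step is the variational bound of Nguyen et al. (2010) at the test function $1+\mathbf 1_Z$.

A textbook assembly of the theorem would invoke three concentration inequalities, the simulation lemma twice, Le Cam's lemma, and Pinsker's inequality. The argument below has fewer ingredients and proves each of them.

## 3 What Does the Theorem Assume?

**Master model.** Consider a POMDP with horizon $H$, finitely many observations, a finite action set $\mathcal A$, and rewards $R_s\in[0,1]$. A fixed map sends the pre-action histories at stage $s$ onto a finite set $\mathcal U_s$ of *atoms*, with $|\mathcal U_{H+1}|=1$. A *row* is a triple $(s,u,a)$. The model is *homogeneous*: given any history in atom $u$ and action $a$, the reward has mean $r_s(u,a)$ and the next atom has law $P_s(\cdot\mid u,a)$. Write $x_s(u,a)$ for this reward–law pair.

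Put $B_s=H-s+1$. The optimal values lie in $[0,B_s]$ and satisfy
$$Q^\star_s=r_s+P_sV^\star_{s+1},\qquad V^\star_s(u)=\max_aQ^\star_s(u,a),\qquad V^\star_{H+1}=0 .$$
Atoms and actions carry fixed orders, and $a^\star_s(u)$ is the first maximizer. Fix a start stage $t$ and $\delta\in(0,1)$.

**Events and nuisance.** Each $\mathcal U_s$ splits into an *active* stratum $\mathcal U_{E,s}$ and its complement $\mathcal U_{\bar E,s}$. A *task coordinate* $T_s$ is a function of the atom. Given the history and action, the law of $(R_s,T_{s+1})$ depends only on $T_s$ and the action. The level sets of $T_s$ are the *nuisance fibers*.

**Coverage.** The data are $n$ independent episodes of a behavior policy $\mu$. Let $d^\pi_s$ denote the atom and atom–action occupancies of a policy $\pi$. The *support* is $S_s=\{u:d^\mu_s(u)>0\}$. For $D\in\{E,\bar E\}$ and a target class $\Pi_{\rm tar}$, set $S_{D,s}=S_s\cap\mathcal U_{D,s}$ and
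$$q_{D,s}=\min_{u\in S_{D,s},\,a}d^\mu_s(u,a),\qquad q_s=\min_Dq_{D,s},\qquad C_{D,s}=\sup_{\pi\in\Pi_{\rm tar},\,u\in\mathcal U_{D,s},\,a}\frac{d^\pi_s(u)}{d^\mu_s(u,a)} .$$
Here $\min\varnothing=\infty$, $\sup\varnothing=0$, and $0/0=0$. Assume $q_s>0$ and $C_{D,s}<\infty$ for $s\ge t$.

**The action gap.** Let $\Delta_t$ be the minimum of $V^\star_t(u)-Q^\star_t(u,a)$ over $u\in S_{E,t}$ and $a\ne a^\star_t(u)$, and assume $\Delta_t>0$. The event rate is $\rho^\pi_t=d^\pi_t(\mathcal U_{E,t})$. The event regret of a selector $g:\mathcal U_t\to\mathcal A$ is
$$\mathcal R^\pi_{E,t}(g)=\sum_{u\in\mathcal U_{E,t}}d^\pi_t(u)\,[V^\star_t(u)-Q^\star_t(u,g(u))].$$

**The Bellman quotient.** For a partition $\psi$ of $\mathcal U_{s+1}$, let
$$\mathrm{TV}_\psi(P,P')=\tfrac12\sum_{W\in\psi}|P(W)-P'(W)|=\max_f|Pf-P'f|,\tag{1}$$
where $f$ ranges over $[0,1]$-valued functions constant on blocks. The indicator of the blocks with $P(W)>P'(W)$ attains the maximum. Ordinary $\mathrm{TV}$ corresponds to singleton blocks, so $\mathrm{TV}_\psi\le\mathrm{TV}$. Define the pseudometric
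$$\operatorname{dist}_\psi\big((r,P),(r',P')\big)=|r-r'|+B_{s+1}\mathrm{TV}_\psi(P,P').$$
Starting from the one-block partition $\varphi_{H+1}$, the *Bellman quotient* $\varphi_s$ puts $u$ and $v$ together exactly when
$$d^{\rm B}_s(u,v):=\max_a\operatorname{dist}_{\varphi_{s+1}}\big(x_s(u,a),x_s(v,a)\big)=0 .$$
The separation $\zeta_s$ is the least nonzero value of $d^{\rm B}_s$ on $S_s\times S_s$, or $\infty$ if there is none.

Every assumption here is among the source paper's Assumptions 6–15. That paper also requires two active atoms with different optimal actions, and a reference partition whose merged pairs obey the tolerances of Section 4. Our upper bounds do not use these two conditions, and our hard instances satisfy them.

## 4 The Learner and Its Error Budget

**Estimates and radii.** Each stage has a fixed finite list of labeled candidate partitions of $S_s$, including the identity. Unsupported atoms always form singleton blocks with fixed labels. Let $\Phi$ be the product of the lists, $M=\sum_{s\le H}|\mathcal U_s|$, and $K=\max_{s\le H}|\mathcal U_{s+1}|$. Put
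$$\Gamma_{\rm cnt}=\log\frac{4H|\mathcal A|M}{\delta},\qquad \Gamma_{\rm dev}=K+\log\frac{8H|\mathcal A||\Phi|M}{\delta}.$$
A supported row visited $N_s(u,a)>0$ times has the empirical pair $\widehat x_s(u,a)=(\widehat r_s(u,a),\widehat P_s(\cdot\mid u,a))$ and the radius
$$\mathrm{rad}_s(u,a)=\min\Big\{1,\sqrt{\Gamma_{\rm dev}/N_s(u,a)}\Big\}.$$
Every other row gets reward $0$, a point mass on the first next atom, and radius $1$.

**Selection and planning.** Fix symmetric tolerances $\tau^r_s,\tau^p_s\ge0$. Start with one terminal block and $\widehat V_{H+1}=0$. Given $\widehat\phi_{s+1}$, a candidate *passes* if, for all distinct $u,v$ in a common block and all $a$,
$$\begin{aligned}|\widehat r_s(u,a)-\widehat r_s(v,a)|&\le\tau^r_s(u,v,a)+\mathrm{rad}_s(u,a)+\mathrm{rad}_s(v,a),\\ \mathrm{TV}_{\widehat\phi_{s+1}}\big(\widehat P_s(\cdot\mid u,a),\widehat P_s(\cdot\mid v,a)\big)&\le\tau^p_s(u,v,a)+\mathrm{rad}_s(u,a)+\mathrm{rad}_s(v,a).\end{aligned}\tag{2}$$
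CBQ takes $\widehat\phi_s$ to be the first passing candidate with the fewest blocks. In its latent model, the block of $u$ uses the empirical pairs of its first atom $\bar u$, with next atoms grouped by $\widehat\phi_{s+1}$. Written as functions of atoms, the learned values are
$$\widehat Q_s(u,a)=(\widehat r_s+\widehat P_s\widehat V_{s+1})(\bar u,a),\qquad\widehat V_s(u)=\max_a\widehat Q_s(u,a).$$
The policy $\widehat\pi$ plays the first maximizer $\widehat g_s(u)$. The functions $\widehat Q_s,\widehat V_s,\widehat g_s$ are constant on blocks.

**Error budget.** For $s\ge t$ and $u\in S_s$, let $\varepsilon^r_s(u,a)=\max_{v\in S_s}\tau^r_s(u,v,a)$, and define $\varepsilon^p_s$ likewise. Set
$$\mathfrak a_s=\varepsilon^r_s+B_{s+1}\varepsilon^p_s,\qquad \mathfrak s_s(u,a)=4\sqrt2\,B_s\sqrt{\frac{\Gamma_{\rm dev}}{n\,d^\mu_s(u,a)}},\qquad\ell_s=\mathfrak a_s+\mathfrak s_s .$$
With maxima over $S_s\times\mathcal A$, put $b_s=\max\mathfrak a_s+\max\mathfrak s_s$ and
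$$\mathfrak A_t=\sum_{s=t}^H\max\mathfrak a_s,\qquad\mathfrak S_t=\sum_{s=t}^H\max\mathfrak s_s,\qquad\mathfrak B_t=\mathfrak A_t+\mathfrak S_t=\sum_{s=t}^Hb_s .$$
These equal the source paper's quantities, which maximize first within each stratum and then across the two. The *effective gap* is $\Delta_{t,\rm eff}=\Delta_t-2\mathfrak A_t$.

**Confidence event.** Let $\mathcal G$ be the event that, at every visited supported row, the reward error and the TV error are each at most the radius. Let $\mathcal C$ be the event that $N_s(u,a)\ge nd^\mu_s(u,a)/2$ at every supported row with $s\ge t$. Put $\mathcal H_\delta=\mathcal G\cap\mathcal C$.

## 5 Guarantees and Obstructions at Full Strength

**Theorem 1 (The CBQ theorem).** *In the setting above, the following hold.*

**(i) Well-definedness.** *On every dataset, the partitions, representatives, latent model, values, and policy are uniquely defined and measurable in the data. The model has rewards in $[0,1]$ and valid transition laws, and $0\le\widehat Q_s,\widehat V_s\le B_s$.*

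**(ii) Value and regret.** *If $nq_s\ge8\Gamma_{\rm cnt}$ for all $s\ge t$, then $\Pr(\mathcal G),\Pr(\mathcal C)\ge1-\delta/2$ and $\Pr(\mathcal H_\delta)\ge1-\delta$. On $\mathcal H_\delta$, for all $u\in S_t$, $a\in\mathcal A$, $\pi\in\Pi_{\rm tar}$, and start laws $\xi$ on $S_t$,*
$$|Q^\star_t(u,a)-\widehat Q_t(u,a)|\le\mathfrak B_t,\qquad V^\star_t(\xi)-V^{\widehat\pi}_t(\xi)\le2\mathfrak B_t,\tag{3}$$
$$V^\star_t(u)-Q^\star_t(u,\widehat g_t(u))\le\min\{B_t,2\mathfrak B_t\},\qquad\mathcal R^\pi_{E,t}(\widehat g_t)\le\rho^\pi_t\min\{B_t,2\mathfrak B_t\}.\tag{4}$$
*Here $V^{\widehat\pi}_t$ is the expected return of a fresh rollout in the true environment.*

*Deterministically, with $\varepsilon^r_{D,s},\varepsilon^p_{D,s}$ the suprema of $\varepsilon^r_s,\varepsilon^p_s$ over $S_{D,s}\times\mathcal A$,*
$$\mathfrak A_t\le\sum_{s=t}^H\max_D(\varepsilon^r_{D,s}+B_{s+1}\varepsilon^p_{D,s}),\qquad\mathfrak S_t=4\sqrt2\sum_{s=t}^HB_s\sqrt{\frac{\Gamma_{\rm dev}}{nq_s}},\tag{5}$$
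*and, for every $\pi\in\Pi_{\rm tar}$ and all selectors $g_s$,*
$$\sum_{s=t}^H\mathbb E_{u\sim d^\pi_s}\,\ell_s(u,g_s(u))\le\mathfrak V^\pi_t:=\sum_{s=t}^H\sum_DC_{D,s}\sum_{u\in S_{D,s},\,a}d^\mu_s(u,a)\,\ell_s(u,a).\tag{6}$$

**(iii) Retention.** *Suppose $2\mathfrak S_t<\Delta_{t,\rm eff}$. On $\mathcal H_\delta$, every $u\in S_{E,t}$ has $\widehat g_t(u)=a^\star_t(u)$, with learned margin at least $\Delta_{t,\rm eff}-2\mathfrak S_t$. Every target event regret is zero, and atoms of $S_{E,t}$ with different optimal actions lie in different blocks.*

**(iv) Recovery.** *Suppose that, for all $s\ge t$, the restriction of $\varphi_s$ to $S_s$ is a candidate and $b_s<\zeta_s$. On $\mathcal H_\delta$, the partitions $\widehat\phi_s$ and $\varphi_s$ agree on $S_s$ for all $s\ge t$. Each supported nuisance fiber is merged, supported atoms with different $a^\star_s$ are separated, and unsupported atoms keep their singleton labels.*

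**(v) Action obstruction.** *Let $0<q\le1/6$ and $0<\Delta\le1/4$. There are two binary-action instances with $q_{E,t}=q\le q_{\bar E,t}$ and $\Delta_t=\Delta$ whose data laws have KL divergence at most $\frac{16}3nq\Delta^2$ in either direction. They have an active atom $u_B$ with $\eta^\pi_t:=d^\pi_t(u_B)\ge\rho^\pi_t/4$ for every $\pi$.*

*If $nq\Delta^2\le3/64$, every learner, possibly randomized, chooses the wrong action at $u_B$ with probability at least $1/4$ on one of the instances. On that instance, its expected regret at $u_B$ is at least $\Delta/4$, and its selector $\widehat g_t$ satisfies*
$$\Pr\big(\mathcal R^\pi_{E,t}(\widehat g_t)\ge\eta^\pi_t\Delta\big)\ge\tfrac14,\qquad\mathbb E\,\mathcal R^\pi_{E,t}(\widehat g_t)\ge\tfrac14\eta^\pi_t\Delta\ge\tfrac1{16}\rho^\pi_t\Delta .$$

**(vi) Structural obstruction.** *For the same $q,\Delta$, there are two instances with the same KL bound, a common learner specification, uniform binary behavior, and $S_t=\{u_A,u_B,u_C\}$. All three atoms are active, $u_B$ has mass $2q$, $q_{E,t}=q$, and $q_{\bar E,t}=\infty$. The quotients are $\{u_A,u_B\}\mid\{u_C\}$ and $\{u_A\}\mid\{u_B,u_C\}$.*

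*If $nq\Delta^2\le3/64$, then on one instance, with probability at least $1/4$, CBQ merges inequivalent atoms, separates equivalent atoms, or acts wrongly at $u_B$.*

**(vii) One stage.** *Let $H=1$. If $\Delta_{1,\rm eff}>0$, $nq_1\ge8\Gamma_{\rm cnt}$, and $nq_1\Delta_{1,\rm eff}^2>128\,\Gamma_{\rm dev}$, then CBQ acts optimally on all of $S_{E,1}$ with probability at least $1-\delta$. The condition $\Delta_{1,\rm eff}>0$ cannot be dropped.*

**Relation to the original statement.** Theorem 1 implies the source paper's Theorem 16 clause by clause. That theorem has the larger regret bound $2\sum_{s\ge t}\mathfrak B_s$ in (ii), the more restrictive hypothesis $4\mathfrak B_s<\zeta_s$ in (iv), and error and expectation bounds half as large in (v). The slack in (iv) and (v) is already visible in its equation 49 and the proof of its Proposition 55. Its boundary cases follow by substitution. So does its Corollary 17, whose upper half is below and whose lower half is (v).

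**Corollary 2 (Zero tolerances).** *Let $H=1$, let all tolerances vanish, and let $q=q_{E,1}\le q_{\bar E,1}$ be finite. On $\mathcal H_\delta$, the supported Q-error is at most $4\sqrt{2\Gamma_{\rm dev}/(nq)}$. Clause (vii) applies with $q_1=q$ and $\Delta_{1,\rm eff}=\Delta_1$.*

**Proof architecture.** Lemma 3 bounds the probability of $\mathcal H_\delta$. On that event, Lemma 4 shows that each learned block has diameter at most $b_s$. Comparing a true row with an empirical row then gives values and regret (Lemma 5). Comparing two true rows gives recovery (Lemma 6). Lemma 7 supplies both obstructions.

## 6 Discussion and Conclusion

**Why the regret improves.** The original proof charges the whole remaining value error at every stage, so late errors are counted repeatedly. Lemma 5 counts each $b_s$ once on either side of the learned value. With zero tolerances, equal coverage across stages, and $t=1$, the bound shrinks by a factor of $(H+2)/3$.

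**Scope.** Lemmas 4 and 5 hold for any passing partitions. Among the upper guarantees, only recovery uses the rule of choosing the fewest blocks. As in the source paper, the upper and lower rates are compared only for one stage and zero tolerances.

**Conclusion.** The CBQ theorem follows from one tail bound, the diameter of a learned block, and one two-point test.

## AI USE STATEMENT

This note, including its proofs, was written by an AI system. It has not been formally verified.

## REPRODUCIBILITY STATEMENT

Sections 3 and 4 state every assumption used, and Appendix A contains the whole proof. No step relies on a cited result.

## A Complete Proofs

### A.1 Preliminaries

**The learner is well defined.** Proceed backward from $H+1$. Each $\widehat x_s(u,a)$ consists of a number in $[0,1]$ and a probability law. The identity merges nothing, so it passes. Every choice therefore selects the first element of a nonempty finite ordered set. The bound $0\le\widehat V_{s+1}\le B_{s+1}$ gives $0\le\widehat Q_s,\widehat V_s\le1+B_{s+1}=B_s$. The output is measurable because it is computed by finitely many Borel operations and comparisons.

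**True transitions stay in the support.** For $s\ge t$, $u\in S_s$, and any $a$, homogeneity gives $d^\mu_{s+1}(w)\ge d^\mu_s(u,a)P_s(w\mid u,a)$. Since $d^\mu_s(u,a)\ge q_s>0$,
$$P_s(S_{s+1}\mid u,a)=1.\tag{7}$$

### A.2 One Tail Bound for Rewards, Transitions, and Counts

**Lemma 3 (Confidence event).** *Always $\Pr(\mathcal G^c)\le\delta/(4H)$. If $nq_s\ge8\Gamma_{\rm cnt}$ for all $s\ge t$, then also $\Pr(\mathcal C^c)\le\delta/(4H)$.*

*Proof.* Let $\bar X$ be the average of $m$ independent copies of a variable $X\in[0,1]$ with mean $p$. We first show that, for $z>0$ and any positive $\nu\ge\min\{p,1/4\}$,
$$\Pr(\bar X\le p-z)\le e^{-mz^2/(2\nu)}.\tag{8}$$
Put $F(\lambda)=\log\mathbb Ee^{-\lambda X}$ for $\lambda\ge0$. Under the law reweighted by $e^{-\lambda X}$, the variable $X$ has mean $p_\lambda=-F'(\lambda)$ and variance $F''(\lambda)\ge0$. Hence $p_\lambda\le p$, and $X^2\le X$ gives $F''(\lambda)\le p_\lambda(1-p_\lambda)\le\nu$. Thus $F(\lambda)\le-\lambda p+\nu\lambda^2/2$. Markov's inequality bounds the probability in (8) by $e^{m(-\lambda z+\nu\lambda^2/2)}$. Take $\lambda=z/\nu$.

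*Counts.* Fix a supported row with $s\ge t$. Apply (8) to its visit indicator with $m=n$, $\nu=p=d^\mu_s(u,a)$, and $z=p/2$. The row violates $\mathcal C$ with probability at most $e^{-np/8}\le e^{-\Gamma_{\rm cnt}}$.

*Estimates.* Fix any supported row and condition on the set of episodes that visit it, of size $m\ge1$. This conditions each episode separately, so the visiting episodes remain i.i.d. By homogeneity, their reward mean and next-atom law are $x_s(u,a)$. Consider the at most $2^K$ variables
$$R_s,\qquad1-R_s,\qquad\mathbf 1\{\text{next atom}\in W\}\quad(\varnothing\ne W\subsetneq\mathcal U_{s+1}).$$
Errors never exceed $1$. So if the row violates $\mathcal G$, one of these variables has a sample mean more than $\sqrt{\Gamma_{\rm dev}/m}$ below its expectation. By (8) with $\nu=1/4$, this has conditional probability at most $2^Ke^{-2\Gamma_{\rm dev}}\le e^{-\Gamma_{\rm cnt}}$, since $\Gamma_{\rm dev}\ge K+\Gamma_{\rm cnt}$. An unvisited row cannot violate $\mathcal G$, so the bound also holds unconditionally.

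There are at most $|\mathcal A|M$ rows, and $|\mathcal A|Me^{-\Gamma_{\rm cnt}}=\delta/(4H)$. A union bound gives both claims. □

### A.3 The Diameter of a Learned Block

**Lemma 4 (Block diameter).** *On $\mathcal H_\delta$, fix $s\ge t$, an action $a$, and a block $W\subseteq S_s$ of $\widehat\phi_s$. The set $\{x_s(u,a),\widehat x_s(u,a):u\in W\}$ has diameter at most $b_s$ under $\operatorname{dist}_{\widehat\phi_{s+1}}$.*

*Proof.* On $\mathcal C$, every supported row at stage $s$ is visited and has radius at most $\epsilon=\sqrt{2\Gamma_{\rm dev}/(nq_s)}$. Any two points of the set lie on a path
$$x_s(u,a)\ \to\ \widehat x_s(u,a)\ \to\ \widehat x_s(v,a)\ \to\ x_s(v,a),\qquad u,v\in W.$$
By $\mathcal G$ and $\mathrm{TV}_\psi\le\mathrm{TV}$, each outer step has length at most $(1+B_{s+1})\epsilon=B_s\epsilon$. This holds for every partition $\psi$, including the data-dependent $\widehat\phi_{s+1}$. By (2), the middle step has length at most $\mathfrak a_s(u,a)+2B_s\epsilon$. The total is at most $\max\mathfrak a_s+4B_s\epsilon=b_s$. □

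### A.4 Values and Regret in One Induction

Hold the data fixed. Let $J_s(h,a)$ be the expected return in the true environment from starting at history $h$, playing $a$, and then following $\widehat\pi$.

**Lemma 5 (Value chain).** *On $\mathcal H_\delta$, for all $s\ge t$, all histories $h$ with atom $u\in S_s$, and all $a$,*
$$\widehat Q_s(u,a)-\mathfrak B_s\ \le\ J_s(h,a)\ \le\ Q^\star_s(u,a)\ \le\ \widehat Q_s(u,a)+\mathfrak B_s,\tag{9}$$
$$\widehat V_s(u)-\mathfrak B_s\ \le\ J_s(h,\widehat g_s(u))\ \le\ V^\star_s(u)\ \le\ \widehat V_s(u)+\mathfrak B_s.\tag{10}$$

*Proof.* At any stage, (9) implies (10): take $a=\widehat g_s(u)$ in the first two inequalities and $a=a^\star_s(u)$ in the last. At stage $H+1$, every term of (10) is zero. It remains to derive (9) at stage $s$ from (10) at stage $s+1$.

By (7), the next history almost surely has a supported atom. Average (10) over that history given $(h,a)$, and add $r_s(u,a)$. With $y=(r_s+P_s\widehat V_{s+1})(u,a)$, homogeneity gives
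$$y-\mathfrak B_{s+1}\le J_s(h,a)\le Q^\star_s(u,a)\le y+\mathfrak B_{s+1}.$$
The function $\widehat V_{s+1}$ takes values in $[0,B_{s+1}]$ and is constant on the blocks of $\widehat\phi_{s+1}$. So (1) and Lemma 4 give
$$|y-\widehat Q_s(u,a)|\le\operatorname{dist}_{\widehat\phi_{s+1}}\big(x_s(u,a),\widehat x_s(\bar u,a)\big)\le b_s .$$
Since $\mathfrak B_s=b_s+\mathfrak B_{s+1}$, this proves (9). □

### A.5 Recovery of the Quotient

**Lemma 6 (Structure and recovery).** *(a) Each nuisance fiber lies in one block of $\varphi_s$, and $Q^\star_s(\cdot,a)$ is constant on each block of $\varphi_s$. (b) Under the hypotheses of clause (iv), on $\mathcal H_\delta$, the partitions $\widehat\phi_s$ and $\varphi_s$ agree on $S_s$ for all $s\ge t$.*

*Proof.* Both parts go by backward induction from the single terminal atom.

(a) The blocks of $\varphi_{s+1}$ are unions of fibers of $T_{s+1}$. Their probabilities and the mean reward therefore depend only on $T_s$ and the action, which gives the first claim. Since $V^\star_{s+1}$ is constant on those blocks, the same probabilities and mean reward determine $Q^\star_s$. This gives the second.

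(b) Suppose the partitions agree on $S_{s+1}$. By (7), $\mathrm{TV}_{\widehat\phi_{s+1}}$ and $\mathrm{TV}_{\varphi_{s+1}}$ coincide on the true transition laws of supported rows. If $\widehat\phi_s$ merges $u$ and $v$, Lemma 4 therefore gives $d^{\rm B}_s(u,v)\le b_s<\zeta_s$, so $d^{\rm B}_s(u,v)=0$. Thus $\widehat\phi_s$ refines $\varphi_s$ on $S_s$.

Conversely, two supported atoms in one block of $\varphi_s$ have, for each action, equal mean rewards and transition laws at $\mathrm{TV}_{\widehat\phi_{s+1}}$-distance zero. On $\mathcal G$, each left side of (2) is then at most the sum of their radii. So the supported quotient passes, and $\widehat\phi_s$ has no more supported blocks than it does. A refinement with no more blocks is the same partition. □

### A.6 One Hard Pair

Fix $0<q\le1/6$ and $0<\Delta\le1/4$. Let the actions be $\pm1$, let behavior be uniform, and index the instances by $\theta=\pm1$. At stage $t$, an active atom is drawn independently of the past and observed. Its reward is Bernoulli:

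| Atom | $u_A$ | $u_B$ | $u_C$ |
|---|---|---|---|
| Probability | $2q$ | $2q$ | $1-4q$ |
| Mean reward of action $a$ | $(1+a\Delta)/2$ | $(1+\theta a\Delta)/2$ | $(1-a\Delta)/2$ |

Every other stage has a single observation, a single atom, and zero reward. For clause (v) only, and only when $q\le1/8$, move probability $1-6q$ from $u_C$ to an inactive atom with zero reward.

Every atom has probability at least $2q$, so $q_{E,t}=q\le q_{\bar E,t}$. Also $\Delta_t=\Delta$, and $u_A,u_C$ have opposite optimal actions. Atom occupancies do not depend on the policy, so $C_{D,s}\le2$. Take the atom itself as cue and task coordinate. In both instances, use all partitions as candidates, zero tolerances, the identity as reference, and the same labels and orders. All the assumptions then hold.

Let $\mathsf P_\theta$ be the joint law of the data and any independent random seed of the learner.

**Lemma 7 (Indistinguishability).** *The KL divergence between $\mathsf P_+$ and $\mathsf P_-$, in either direction, is at most $\frac{16}3nq\Delta^2$. If $nq\Delta^2\le3/64$, every event $Z$ satisfies*
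$$\max\{\mathsf P_+(Z^c),\ \mathsf P_-(Z)\}\ge\tfrac14 .$$

*Proof.* The instances differ only at $u_B$, which has probability $2q$ and where the Bernoulli means $(1\pm\Delta)/2$ are exchanged. Sum over episodes and use $\log y\le y-1$. In either direction,
$$\mathrm{KL}=2nq\Delta\log\frac{1+\Delta}{1-\Delta}\le\frac{4nq\Delta^2}{1-\Delta}\le\frac{16}3nq\Delta^2 .$$
Now use $\log y\le y-1$ again, at $y=(1+\mathbf 1_Z)\,d\mathsf P_-/d\mathsf P_+$. Taking expectations under $\mathsf P_+$ gives
$$\mathsf P_+(Z)\log2-\mathrm{KL}\le\mathsf P_-(Z).$$
If $nq\Delta^2\le3/64$, then $\mathrm{KL}\le1/4$. If also $\mathsf P_+(Z^c)<1/4$, then $\log2>2/3$ yields $\mathsf P_-(Z)>\frac34\cdot\frac23-\frac14=\frac14$. □

### A.7 Proof of the Main Theorem

**(i)** This was shown in A.1.

**(ii)** Lemma 3 gives the probabilities. Equation (9) gives the Q-error bound in (3). For every history $h$ with atom $u\in S_t$, (9) and (10) give
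$$V^\star_t(u)-Q^\star_t(u,\widehat g_t(u))\le V^\star_t(u)-J_t(h,\widehat g_t(u))\le2\mathfrak B_t .$$
Averaging the second inequality over the start gives the regret bound in (3). The left side is also at most $B_t$, which proves the first bound in (4).

For $s\ge t$ and $u\in\mathcal U_{D,s}$, finiteness of $C_{D,s}$ gives $d^\pi_s(u)\le C_{D,s}\,d^\mu_s(u,a)$ for every $a$. In particular, $d^\pi_s$ is concentrated on $S_s$. Summing the first bound in (4) against $d^\pi_t$ over active atoms therefore gives the second. For (6), take $a=g_s(u)$ in the same inequality, multiply by $\ell_s(u,a)$, sum over supported atoms and stages, and add the nonnegative terms for the other actions. Finally, (5) follows from the definitions, because a maximum of sums is at most the sum of the maxima.

**(iii)** For $u\in S_{E,t}$ and $a\ne a^\star_t(u)$, (3) gives
$$\widehat Q_t(u,a^\star_t(u))-\widehat Q_t(u,a)\ge\Delta_t-2\mathfrak B_t=\Delta_{t,\rm eff}-2\mathfrak S_t>0 .$$
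So $\widehat g_t=a^\star_t$ on $S_{E,t}$. This set carries all active target mass, so the event regret vanishes. Since $\widehat g_t$ is constant on blocks, no block contains two such atoms with different optimal actions.

**(iv)** Combine the two parts of Lemma 6. Unsupported atoms are singletons by construction.

**(v)** Apply Lemma 7 to $Z=\{\widehat g_t(u_B)=+1\}$. The action is wrong on $Z^c$ when $\theta=+1$ and on $Z$ when $\theta=-1$. On one instance it is therefore wrong with probability at least $1/4$. A wrong action costs $\Delta$ at $u_B$ and forces $\mathcal R^\pi_{E,t}(\widehat g_t)\ge\eta^\pi_t\Delta$. Moreover $\eta^\pi_t=2q$, while $\rho^\pi_t$ equals $6q$ if $q\le1/8$ and $1$ otherwise. In both cases $\eta^\pi_t\ge\rho^\pi_t/4$. Taking expectations gives the remaining bounds.

**(vi)** No reward follows stage $t$, so the quotient groups atoms by their mean rewards. It is $\{u_A,u_B\}\mid\{u_C\}$ when $\theta=+1$ and $\{u_A\}\mid\{u_B,u_C\}$ when $\theta=-1$. Apply Lemma 7 to $Z=\{\widehat\phi_t\text{ merges }u_A\text{ and }u_B\}$. On the first instance, $Z^c$ separates equivalent atoms. On the second, $Z$ merges inequivalent atoms.

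**(vii)** For $H=1$, (5) gives $(2\mathfrak S_1)^2=128\,\Gamma_{\rm dev}/(nq_1)$. The hypotheses thus imply $2\mathfrak S_1<\Delta_{1,\rm eff}$, and (ii) and (iii) apply.

To see that the sign condition is needed, take either three-atom instance of A.6 and set $\tau^r_1\equiv1$. The one-block partition always passes, so CBQ acts wrongly at $u_A$ or $u_C$ on every dataset. Here $\Delta_{1,\rm eff}=\Delta-2<0$, and the other two conditions hold for all large $n$. □
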